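# Duality Properties of Approximately Balanced Packing and Covering Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $\{0,1\}$-matrix defines a packing game and a covering game, here with unit profits and unit costs. It is known that all its submatrices give packing games with nonempty cores if and only if they all give covering games with nonempty cores, and that this happens exactly for balanced matrices. We prove an approximate version of one implication. If the packing game of every submatrix has a nonempty $\beta$-approximate core, then the covering game of every submatrix has a nonempty $O(\beta^2\log^2 2\beta)$-approximate core, whatever the size of the matrix. For matrices of VC-dimension $d$ the factor is $O(\beta\sqrt d\log^2 2\beta)$. Both bounds are optimal up to the logarithmic factor. The converse implication has no approximate version, and the theorem fails for arbitrary costs. As an application, we improve the bound on $\varepsilon$-nets for fat triangles in the plane.

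## 1 Introduction

The core [27] is the basic test of whether cooperation can last: it asks for a division of profit or cost to which no coalition objects. Many games that come from combinatorial optimization fail this test. One then asks how large a subsidy would hold the players together, which leads to the approximate cores studied by Faigle and Kern [16].

Deng, Ibaraki and Nagamochi [10] associated a packing game and a covering game with every $\{0,1\}$-matrix. They showed that the core is nonempty exactly when the linear relaxation has an integer optimum; see [13] for a recent extension to nonlinear programs. In [9], and with Zang in [11], they compared the two games when all profits and costs are one. Total balancedness of the packing game gives the covering game a nonempty core, and total balancedness of the covering game passes to the packing game. These facts are close to Lovász's theorem on normal hypergraphs [20]. The paper [9] ends by asking how totally balanced games are related to balanced matrices. If nonempty cores are required for all submatrices, the theory of Berge and Las Vergnas [3, 4] gives a symmetric answer: for either game, the requirement means that the matrix is balanced.

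In another direction, much work has gone into bounding the ratio between the integer optimum $\tau$ and the fractional optimum $\tau^*$ of a covering problem. The ratio is at most logarithmic in the number of rows [21]. It is $O(d\log 2\tau^*)$ for VC-dimension $d$ [17], and this is best possible for $d\ge2$ [19]. Ding, Seymour and Winkler [12] bounded $\tau$ by a polynomial in the packing number when the incidence matrix of a large complete graph is excluded. Constant ratios are known under additional structure, such as sparse support graphs (Pyrga and Ray [24]) or low shallow-cell complexity (Varadarajan [29], Chan et al. [5]). On the packing side, Chan and Har-Peled [6] obtained constant ratios for planar regions of linear union complexity.

Our question is whether approximate stability of one game, with no further structure, forces approximate stability of the other. Let $\beta$ be the largest integrality gap of the packing problem over all submatrices of a given matrix. Let $\alpha$ be the same quantity for the covering problem, both with unit weights. Our main result (Theorem 2) is

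$$\alpha=O(\beta\sqrt d\,\log^2 2\beta),\qquad\text{and hence}\qquad \alpha=O(\beta^2\log^2 2\beta).$$

The bound that follows from [17] is $O(\beta^2\log 2\tau^*)$, which grows with the instance. To our knowledge it was not known that $\alpha$ is bounded by any function of $\beta$. A cover within our bound is found by repeated randomized rounding.

Section 4 proves this theorem and determines its limits. The bounds are tight up to the logarithmic factor (Theorem 3). The hypothesis is needed for both row and column deletions, and the conclusion fails for arbitrary costs (Theorem 4).

In Section 5, games on graphs show that the duality is asymmetric: $\beta$ can be arbitrarily large while $\alpha$ is arbitrarily close to $1$. A weak converse survives exactly below the ratio $4/3$. We then turn to planar regions and obtain $\varepsilon$-nets of size $O(\varepsilon^{-1}g\log^2 2g)$, where $g=\log^*(1/\varepsilon)$, for triangles whose angles are bounded below by a constant. The best earlier bound known to us is $O(\varepsilon^{-1}\log\log(1/\varepsilon))$, due to Aronov, Ezra and Sharir [2].

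## 2 Packing and Covering Games

Let $A$ be an $m\times n$ $\{0,1\}$-matrix with row set $M$ and column set $N$. All matrices and submatrices below have at least one row and no zero row. We identify a row with the set $E\subseteq N$ of columns in which it has a one, and two rows *meet* if these sets intersect. We write $x(E)=\sum_{j\in E}x_j$, and $|y|$ for the sum of the entries of a nonnegative vector $y$. The symbol $\log$ denotes the logarithm to base 2.

A *packing* is a set of pairwise disjoint rows, and a *cover* is a set of columns meeting every row. Let $\nu(A)$ be the largest size of a packing and $\tau(A)$ the smallest size of a cover. The linear relaxations

$$\max\{|y| : y^tA\le 1^t,\ y\ge0\},\qquad \min\{|x| : Ax\ge1,\ x\ge0\}$$

have a common value $\tau^*(A)\ge1$. Their feasible solutions are *fractional packings* and *fractional covers*. For an empty set of rows we put $\tau^*=0$.

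Following [9], the *packing game* of $A$ is given as follows.

1. The players are the columns.
2. The profit $v(S)$ of $S\subseteq N$ is the largest number of pairwise disjoint rows contained in $S$.

For $\gamma\ge1$, its *$\gamma$-core* consists of the vectors $z\ge0$ with $z(S)\ge v(S)$ for all $S$ and $z(N)\le\gamma v(N)$.

The *covering game* of $A$ is given as follows.

1. The players are the rows.
2. The cost $v(T)$ of $T\subseteq M$ is the smallest number of columns meeting all rows in $T$.

Its *$\gamma$-core* consists of the vectors $w\ge0$ with $w(T)\le v(T)$ for all $T$ and $w(M)\ge v(M)/\gamma$. In both games the $1$-core is the core.

We define

$$\beta(A)=\max_B\frac{\tau^*(B)}{\nu(B)},\qquad \alpha(A)=\max_B\frac{\tau(B)}{\tau^*(B)},$$

where $B$ ranges over the submatrices of $A$. In the packing game, deleting a row withdraws a project, and deleting a column makes a resource freely available. In the covering game, deleting a row removes a customer, and deleting a column closes a facility. Repeating a column changes none of these numbers.

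A set $Z$ of columns is *shattered* if every subset of $Z$ has the form $E\cap Z$ for some row $E$. The largest size of a shattered set is the *VC-dimension*. We denote it by $d(A)$, replacing the value $0$ by $1$. None of $\alpha,\beta,d$ increases when we pass to a submatrix.

## 3 Properties of the Approximate Core

The first lemma is the approximate form of the criterion in [10].

**Lemma 1** *The packing game of $A$ has a nonempty $\gamma$-core if and only if $\tau^*(A)\le\gamma\nu(A)$. The covering game has a nonempty $\gamma$-core if and only if $\tau(A)\le\gamma\tau^*(A)$.*

**Proof:** A vector $z\ge0$ satisfies $z(S)\ge v(S)$ for all $S$ if and only if it is a fractional cover. For necessity take $S$ to be a row; for sufficiency sum over a packing in $S$. Likewise, $w\ge0$ satisfies $w(T)\le v(T)$ for all $T$ if and only if it is a fractional packing. Optimizing $|z|$ and $|w|$ gives the result. □

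Thus $\beta(A)$ and $\alpha(A)$ are the least factors for which all submatrices give games with nonempty approximate cores.

A matrix is *balanced* if it has no square submatrix of odd order with exactly two ones in every row and column. Such a submatrix contains the incidence matrix of an odd cycle, for which $\nu<\tau^*<\tau$. Balanced matrices satisfy $\nu=\tau$ by [4]. This gives the exact case.

**Theorem 1** ([3, 4]) *The conditions $\alpha(A)=1$, $\beta(A)=1$, and $A$ is balanced, are equivalent.*

We need two more facts about $\beta$.

**Lemma 2** $d(A)\le3\beta(A)^2$.

**Proof:** Suppose that $d\ge1$ columns are shattered, and let $h\ge2$ be the largest integer with $\binom h2\le d$. Label $\binom h2$ of these columns by the edges of $K_h$. For every vertex of $K_h$, some row contains exactly the labelled columns incident with that vertex. The resulting submatrix has $\nu=1$ and $\tau^*\ge h/2$. Hence $h\le2\beta$ and $d<\binom{h+1}2\le3\beta^2$. □

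For $\varphi\ge1$, call $A$ *$\varphi$-sparse* if every set $R$ of rows contains at most $\varphi|R|$ pairs that share a column lying in no other row of $R$. The next lemma is the Clarkson–Shor argument [8], as used by Chan and Har-Peled [6].

**Lemma 3** *If $A$ is $\varphi$-sparse, then $\beta(A)\le16\varphi$.*

**Proof:** Submatrices are again $\varphi$-sparse, so it suffices to show that $\nu(A)\ge|y|/(16\varphi)$ for every fractional packing $y$. Let $W$ be the sum of $y_Ey_F$ over the unordered pairs of distinct rows that meet.

Put each row $E$ into $R$ independently with probability $y_E/2$. If $E$ and $F$ share a column, then with probability at least $y_Ey_F/8$ they are the only two rows of $R$ containing it. Hence $W/8\le\varphi|y|/2$.

Now choose each row with probability $\theta y_E$, where $\theta=1/(8\varphi)$, and discard one row from every chosen pair that meets. This leaves a packing of expected size at least $\theta|y|-\theta^2W\ge\theta|y|/2$. □

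## 4 Duality Properties for Approximately Balanced Games

**Theorem 2** *There is an absolute constant $C$ such that every $\{0,1\}$-matrix $A$, with $\beta=\beta(A)$ and $d=d(A)$, satisfies*

$$\alpha(A)\le C\beta\sqrt d\,\log^2 2\beta\le\sqrt3\,C\beta^2\log^2 2\beta .$$

*Moreover, a randomized polynomial-time algorithm, given only $A$, finds a cover of expected size at most $C\beta\sqrt d\,\log^2(2\beta)\,\tau^*(A)$.*

We shall round an optimal fractional cover at random and solve the linear program again for the rows that were missed. The aim is to show that its value drops by a constant factor. If it does not, the missed rows from many rounding experiments combine into a fractional packing whose rows are large and overlap only slightly. A random selection of those rows then has a packing gap greater than $\beta$.

We begin with this last step. It uses the container method of Kleitman and Winston [18].

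**Lemma 4** *Let $\mathcal F$ be a finite indexed family of nonempty sets of size at most $k$, all of whose subfamilies satisfy $\tau^*\le\beta\nu$. Let $Y$ be a fractional packing of $\mathcal F$ of total weight $\Lambda$, and let $\delta>0$ and $0<\eta\le(5k)^{-3}$. Suppose that every subfamily $\mathcal A$ with $Y(\mathcal A)>\eta\Lambda$ has a member that meets members of $\mathcal A$, itself included, of total weight at least $\delta Y(\mathcal A)$. Then*

$$\Lambda\le 24\beta\ln(1/\eta)/\delta .$$

**Proof:** Assume $\Lambda>0$. The members meeting a given member weigh at most $k$ in total. So the hypothesis for $\mathcal A=\mathcal F$ gives $\delta\le1$ and $\delta\Lambda\le k$. In particular, the conclusion is clear if $\Lambda<1$. Let $\Lambda\ge1$ and put

$$f=\lceil\ln(1/\eta)/\delta\rceil,\qquad\lambda=8k,\qquad q=\lceil\lambda\Lambda\rceil .$$

Then $\Lambda/k\le f\le2\ln(1/\eta)/\delta$ and $q\le9k^2f$. Draw $E_1,\dots,E_q$ independently from the distribution $Y/\Lambda$.

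We first bound $\tau^*$ of the drawn family from below. Call an index $i$ *bad* if some element of $E_i$ lies in at least $2\lambda$ of the other drawn sets. For a fixed element, the number of other drawn sets containing it is binomial with mean at most $(q-1)/\Lambda\le\lambda$. By Chebyshev's inequality, $i$ is bad with probability at most $k/\lambda=1/8$. So with probability at least $3/4$, at most half of the indices are bad. Weight $1/(2\lambda)$ on each of the other indices is a fractional packing, and then $\tau^*\ge q/(4\lambda)\ge\Lambda/4$.

We next bound $\nu$ from above. Fix an order on $\mathcal F$. Given $\mathcal I\subseteq\mathcal F$, start with $\mathcal A=\mathcal F$ and $\mathcal S=\emptyset$. While $Y(\mathcal A)>\eta\Lambda$, take the first member $E\in\mathcal A$ with the property in the hypothesis, and do the following.

1. If $E\in\mathcal I$, add $E$ to $\mathcal S$ and remove from $\mathcal A$ all members meeting $E$.
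2. If $E\notin\mathcal I$, remove only $E$ from $\mathcal A$.

Denote the final families by $\mathcal S(\mathcal I)$ and $\mathcal A(\mathcal I)$. Each step of the first kind multiplies $Y(\mathcal A)$ by at most $1-\delta$, so $|\mathcal S(\mathcal I)|\le f$. Running the procedure on $\mathcal S(\mathcal I)$ repeats the same steps, so $\mathcal A(\mathcal S(\mathcal I))=\mathcal A(\mathcal I)$. If $\mathcal I$ is a packing, then $\mathcal I\setminus\mathcal S(\mathcal I)\subseteq\mathcal A(\mathcal I)$.

Suppose that the drawn sets contain a packing of size $3f$. Then there are a set $I$ of at most $f$ indices and $2f$ further indices whose sets all lie in $\mathcal A(\{E_i:i\in I\})$. That family has weight at most $\eta\Lambda$ and depends only on the draws indexed by $I$. The probability of such a packing is zero if $q<3f$, and otherwise it is at most

$$\Big(\frac{eq}{f}\Big)^{f}\Big(\frac{eq\eta}{2f}\Big)^{2f}\le\Big(\frac{(9ek^2)^3\eta^2}{4}\Big)^f\le\frac14 .$$

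Some outcome therefore has $\tau^*\ge\Lambda/4$ and $\nu<3f$. It follows that $\Lambda\le12\beta f$. □

For the rest of the proof, fix $A$, $\beta=\beta(A)$ and $d=d(A)$. Let $s\ge2$ be the least integer such that

$$s\ge1536\,\beta\ell^2,\qquad\text{where }\ \ell=\lceil14\log s\rceil .\tag{1}$$

Then $s=O(\beta\log^2 2\beta)$, $\ 2^\ell\ge s^{14}$ and $12\ln s\le\ell$. When $U$ is a multiset of columns, we regard its copies as distinct elements, and $E\cap U$ is the set of copies of columns in $E$.

**Lemma 5** *Let $U$ be a finite multiset of columns of $A$. Let $Y$ be a nonnegative vector on the rows, supported on rows with $s/2\le|E\cap U|\le32s$, such that the rows containing any one element of $U$ weigh at most $1$ in total. Put*

$$Q=\sum_{E,F:\ |E\cap F\cap U|>\ell}Y_EY_F\,|E\cap F\cap U|,$$

*where the sum is over ordered pairs and $E=F$ is allowed. Then*

$$|Y|\le\frac{|U|}{16s}+s^{12}Q .$$

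**Proof:** Suppose not, and put $\Lambda=|Y|$. Then $\Lambda>|U|/(16s)$ and $Q<s^{-12}\Lambda$, and $U$ is nonempty. We apply Lemma 4 to the sets $E\cap U$ with $Y_E>0$, taking $k=32s$ and $\eta=s^{-6}\le(5k)^{-3}$.

Let $\mathcal A$ be a subfamily of weight $a>\eta\Lambda$. Its loads on the elements of $U$ add up to at least $as/2$. By the Cauchy–Schwarz inequality,

$$\sum_{E,F\in\mathcal A}Y_EY_F|E\cap F\cap U|\ge\frac{a^2s^2}{4|U|}.$$

Pairs with more than $\ell$ common elements contribute at most $Q$, which is less than half of this bound:

$$\frac{a^2s^2}{8|U|}>s^{-12}\Lambda\cdot\frac{s}{128}>Q .$$

Every other pair contributes at most $\ell Y_EY_F$. Hence the sum of $Y_EY_F$ over the ordered pairs of $\mathcal A$ that meet in $U$ is at least $\delta a^2$, where $\delta=s^2/(8\ell|U|)$. By averaging, some member of $\mathcal A$ meets members of total weight at least $\delta a$. Lemma 4 and (1) now give

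$$\Lambda\le24\beta\cdot6\ln s\cdot\frac{8\ell|U|}{s^2}\le\frac{96\beta\ell^2|U|}{s^2}\le\frac{|U|}{16s},$$

a contradiction. □

The next lemma is the main step.

**Lemma 6** *Let $B$ be a submatrix of $A$, let $x$ be an optimal fractional cover of $B$, and let $t=|x|$. Let $\rho\ge12s\sqrt d$, and choose each column $j$ of $B$ independently with probability $\min\{1,\rho x_j\}$. Then the rows of $B$ that contain no chosen column have expected $\tau^*$ at most $t/4$.*

**Proof:** A *sample of rate $r$* is a multiset in which the columns $j$ have independent Poisson multiplicities with means $rx_j$. The union of independent samples is a sample. Splitting a sample by independent random marks gives independent samples. Put

$$p=\frac1{6\sqrt d},\qquad u=\frac sp .$$

By Lemma 2 and (1), $u\le s^2$, and so $64u\le2^\ell$.

Let $U$ and $Z$ be independent samples of rate $u$. Put each element of $U$ into $J$ independently with probability $p$, and let $X$ be the union of $Z$ and $U\setminus J$. Then $J$ has rate $s$ and is independent of $X$, which has rate $2u-s\le\rho$. Column $j$ occurs in $X$ with probability at most $\min\{1,\rho x_j\}$. Since choosing more columns cannot increase $\tau^*$ of the remaining rows, it suffices to prove the bound for $X$.

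For each value of $X$, fix a maximum fractional packing of the rows disjoint from $X$. Every fractional packing $y$ satisfies

$$\sum_Ey_E\,x(E)\le t .\tag{2}$$

Hence the rows with $x(E)>16$ weigh at most $t/16$. Let $y^X$ be the fixed packing with those entries replaced by zero. As $1/7+1/16<1/4$, it remains to show that

$$\mathbb E|y^X|\le t/7 .\tag{3}$$

*Step 1: a large fractional packing on $U$.* Define

$$Y_E=p^{-1}\,\mathbb E[\,y^X_E\mid U\,]\quad\text{if } s/2\le|E\cap U|\le32s,$$

and $Y_E=0$ otherwise. If $y_E^X>0$, then $E\cap U=E\cap J$. Thus the load of $y^X$ on an element of $U$ is at most $1$ when that element is in $J$, and is $0$ otherwise. It follows that $Y$ has load at most $1$ on every element of $U$, and Lemma 5 applies to it.

Given $X$ and a row with $y^X_E>0$, the number $|E\cap J|$ is Poisson with mean between $s$ and $16s$. By Chebyshev's inequality it lies in $[s/2,32s]$ with probability at least $1-4/s\ge7/8$. Therefore

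$$\mathbb E|Y|\ge\frac7{8p}\,\mathbb E|y^X| .\tag{4}$$

*Step 2: missed rows have small intersections.* Fix a row $E$ with $x(E)\le16$. Call a sample $Z'$ of rate $u$ *good for $E$* if every row $F$ disjoint from $Z'$ satisfies $x(E\cap F)\le6d\ell/u$. We claim that

$$\Pr[Z'\text{ is not good for }E]\le2^{-\ell}.\tag{5}$$

This is the double sampling argument of [17, 28]. Let $Z''$ be an independent copy of $Z'$. If a row $F$ shows that $Z'$ is not good, then $|E\cap F\cap Z''|\ge3d\ell$ with probability at least $1/2$, by Chebyshev's inequality.

Now condition on the union $W$ of $E\cap Z'$ and $E\cap Z''$. Each element of $W$ belongs to $Z'$ independently with probability $1/2$. By the Sauer–Shelah lemma [25], the rows cut out at most $\sum_{i\le d}\binom{|W|}i$ subsets of $W$. Such a subset of size at least $3d\ell$ avoids $Z'$ with probability at most $2^{-3d\ell}$. Since $|W|$ is Poisson with mean at most $32u$,

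$$\mathbb E\sum_{i\le d}\binom{|W|}i\le\sum_{i\le d}\frac{(32u)^i}{i!}\le(64u)^d\le2^{d\ell}.$$

The probability in (5) is therefore at most $2^{1-2d\ell}\le2^{-\ell}$.

*Step 3: the expectation of $Q$.* Keep $U$, and draw $J'$ and $Z'$ afresh in the same way as $J$ and $Z$. Let $X'$ be the union of $Z'$ and $U\setminus J'$. Given $U$, the multisets $X$ and $X'$ are independent and identically distributed. Put $\psi(b)=b$ for $b>\ell$, and $\psi(b)=0$ otherwise. Then

$$\mathbb E\,Q\le p^{-2}\,\mathbb E\sum_{E,F}y^X_E\,y^{X'}_F\,\psi(|E\cap F\cap U|).$$

In a nonzero term, $E\cap F\cap U$ is contained in $J\cap J'$. The multiset $J\cap J'$ is a sample of rate $ps$, independent of $(X,X',Z')$. For a Poisson variable $b$ with mean $\mu$ we have $\mathbb E\psi(b)=\mu\Pr[b\ge\ell]$. Hence

$$\mathbb E\,Q\le u\,\mathbb E\sum_{E,F}y^X_E\,y^{X'}_F\,x(E\cap F)\,\pi_{EF},$$

where $\pi_{EF}$ is the probability that a Poisson variable with mean $ps\cdot x(E\cap F)$ is at least $\ell$.

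If $Z'$ is good for $E$ and $y^{X'}_F>0$, this mean is at most $6d\ell p^2=\ell/6$. In that case $\pi_{EF}\le(\ell/6)^\ell/\ell!\le2^{-\ell}$. In all cases $\pi_{EF}\le1$ and $\sum_Fy^{X'}_Fx(E\cap F)\le x(E)$. Since $Z'$ is independent of $X$, inequalities (5) and (2) give

$$\mathbb E\,Q\le u\cdot2^{1-\ell}\,\mathbb E\sum_Ey^X_Ex(E)\le2s^{-14}ut .$$

Finally, $\mathbb E|U|=ut$. Taking expectations in Lemma 5, we obtain

$$\mathbb E|Y|\le ut\Big(\frac1{16s}+\frac2{s^2}\Big)\le\frac{ut}{8s}=\frac t{8p}.$$

Together with (4), this proves (3). □

**Proof of Theorem 2:** Let $B$ be a submatrix of $A$, and let $\rho\ge12s\sqrt d$. Apply the rounding of Lemma 6 repeatedly, each time to the rows of $B$ not yet covered. After $i$ rounds, the expected value of $\tau^*$ is at most $4^{-i}\tau^*(B)$. So the expected number of columns chosen in all rounds is at most $\frac43\rho\,\tau^*(B)$.

Stop after $\lceil\log n\rceil$ rounds, and take all columns if a row is still uncovered. A nonempty set of rows has $\tau^*\ge1$, so this happens with probability at most $\tau^*(B)/n^2$. We obtain a cover of expected size at most $(\frac43\rho+1)\tau^*(B)$. With $\rho=12s\sqrt d$ this gives the first inequality, and Lemma 2 gives the second.

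The algorithm runs this procedure on $A$ for every power of two $\rho\le2n$. It returns the smallest cover among the results and $N$ itself. If $12s\sqrt d\le n$, one of the values tried lies in $[12s\sqrt d,\,24s\sqrt d)$. Otherwise $N$ is already small enough. □

In particular, $\tau(A)=O(\beta^3\log^2 2\beta)\,\nu(A)$ for every matrix $A$.

Neither kind of deletion can be dropped from the hypothesis. Fix $0<\varepsilon<1$.

First suppose that only the subgames of the packing game are controlled, as in [9]. Let the rows be all $k$-subsets of an $n$-set, where $n=\lfloor(1+\varepsilon)k\rfloor$. A subgame on $S$ with $|S|\ge k$ has $\nu=1$ and $\tau^*=|S|/k\le1+\varepsilon$. Yet $\tau(A)=n-k+1$ is unbounded as $k$ grows. Thus the implication from packing to covering in [9] has no approximate version under its own hypothesis.

Next suppose that only rows may be deleted. Let the rows be the vertices of the Kneser graph on the $k$-subsets of an $n$-set, where $n=\lfloor(2+2\varepsilon)k\rfloor$, and let the columns be its stable sets. Every nonempty set of rows has either $\nu=\tau^*=1$, or $\nu\ge2$ and $\tau^*\le n/k\le2+2\varepsilon$. Yet $\tau(A)=n-2k+2$ by Lovász's theorem [22].

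We now show that both bounds of Theorem 2 are tight up to the logarithmic factor.

**Theorem 3** *For all positive integers $r$ and $k$ there is a matrix $A$ with*

$$\beta(A)\le4r\sqrt k,\qquad d(A)\le2k,\qquad\alpha(A)\ge rk/4 .$$

*In particular, $r=1$ gives matrices with $\alpha(A)$ arbitrarily large and $\alpha(A)\ge\beta(A)^2/64$.*

**Proof:** Take an $r$-uniform hypergraph on a set $V$ such that any two edges share at most one vertex, and every set of more than $4^{-k}|V|/2$ vertices contains an edge. For $r\ge2$ such hypergraphs exist by Erdős and Hajnal [15]; for $r=1$ take all singletons. The columns of $A$ are the pairs in $V\times\{1,\dots,2k\}$. The rows are the sets $e\times K$, where $e$ is an edge and $K$ is a $k$-subset of $\{1,\dots,2k\}$.

Weight $1/(rk)$ on every column shows that $\tau^*\le2|V|/r$. Given a cover $Z$, put $Z_v=\{i:(v,i)\in Z\}$. For each $K$, the vertices $v$ with $Z_v\cap K=\emptyset$ contain no edge. There are fewer than $4^k$ sets $K$, so at most $|V|/2$ vertices have $|Z_v|\le k$. Hence $\tau\ge k|V|/2$ and $\alpha(A)\ge rk/4$.

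A shattered set lies in some row $e\times K$. If it involves at most two vertices, its size is at most $2k$. Otherwise, suppose that it contains $(v,i)$ and $(v',i)$ with $v\ne v'$, and take a member $(v'',i'')$ with $v''\ne v,v'$. A row containing $(v,i)$ and $(v'',i'')$ is built on the edge $e$, so it also contains $(v',i)$. This contradicts shattering. The second coordinates are therefore distinct, and the size is at most $k$.

Finally, let $y$ be a nonzero fractional packing of a submatrix. Consider the retained columns with first coordinate $v$, and let $\sigma_v$ be the total weight of the rows containing one of them. Call such a row *small* if it contains at most $\sqrt k$ of them, and *large* otherwise. In these columns, a small row meets rows of total weight at most $\sqrt k$. The large rows weigh at most $2\sqrt k$ altogether. So the sum of $y_Ey_F$ over the ordered pairs meeting in these columns is at most $4\sqrt k\,\sigma_v$.

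Since $\sum_v\sigma_v\le r|y|$, some row meets rows of total weight at most $4r\sqrt k$, itself included. Select it, discard the rows that it meets, and repeat. This gives $\nu\ge|y|/(4r\sqrt k)$. □

One may also assign positive costs to the columns. Lemma 1 holds for the resulting covering game, with the weighted integer and fractional optima. Theorem 2, however, does not extend to it. The example adapts a construction of Pyber, Rödl and Szemerédi [23].

**Theorem 4** *For infinitely many $m$ there are an $m$-row matrix $A$ with $\beta(A)\le112$ and positive column costs for which the cheapest cover costs at least $\frac1{16}\log\log m$ times as much as the cheapest fractional cover.*

**Proof:** Let $K\ge2$ be even. Put $D_1=8^K$, $D_{i+1}=D_i^2$ and $m=D_K$, so that $\log\log m\le2K$. The columns form $K$ levels, and level $i$ has $n_i=m/D_i$ columns of cost $1/n_i$ each. Each of the $m$ rows independently chooses a uniformly random set of $K/2$ levels, and one uniformly random column in each of them. Weight $2/K$ on every column is a fractional cover of cost $2$.

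A set of columns of cost at most $K/4$ contains at most half of the columns in at least $K/2$ of the levels. A random row therefore avoids it with probability at least $4^{-K}$. There are $n\le2m8^{-K}$ columns. So some such set is a cover with probability at most $2^n\exp(-m4^{-K})<1/2$.

We show that $A$ is $7$-sparse with probability greater than $1/2$. Let $R$ be a set of $r$ rows, and put $h=m/r$. We count the columns lying in exactly two rows of $R$.

1. The levels with $D_i\ge h$ have at most $2r$ columns in total.
2. At most one level has $\sqrt h<D_i<h$, and it contributes at most $r/2$.
3. Levels with $D_i\le\sqrt h$ exist only if $h\ge64^K$. Expose the rows of $R$ one at a time. In such a level, a row repeats an earlier choice with conditional probability at most $r/n_i\le h^{-1/2}$. So at least $4r$ repetitions occur with probability at most $\binom{Kr}{4r}h^{-2r}\le K^{4r}h^{-2r}$.

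There are at most $(eh)^r$ sets $R$ of size $r$. The total probability of the exceptional events in item 3 is thus at most $\sum_{r\ge1}(eK^4/64^K)^r<1/2$.

Hence some outcome is $7$-sparse and has no cover of cost at most $K/4$. Lemma 3 completes the proof. □

## 5 Games on Graphs and on Planar Regions

Let $A$ be the incidence matrix of a graph without isolated vertices, with a row for each edge and a column for each vertex. Then $A$ gives the matching and vertex cover games, and $A^t$ gives the stable set and edge cover games. These show that Theorem 2 has no converse, and that $\beta\to1$ does not force $\alpha\to1$.

**Theorem 5** *For every $0<\varepsilon<1$ there is a graph whose incidence matrix $A$ satisfies*

$$\alpha(A^t)\le1+\varepsilon,\quad\beta(A^t)\ge\frac1{2\varepsilon},\qquad\beta(A)\le1+\varepsilon,\quad\alpha(A)\ge2-2\varepsilon .$$

**Proof:** By Erdős [14], there is a graph on $n$ vertices with girth at least $1+1/\varepsilon$ and no stable set larger than $\varepsilon n$. We may assume that it has no isolated vertex. Weight $1/2$ on every vertex gives $\tau^*(A^t)\ge n/2$ and $\tau^*(A)\le n/2$. Since $\nu(A^t)\le\varepsilon n$ and $\tau(A)\ge(1-\varepsilon)n$, the two lower bounds follow.

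The fractional matching and fractional edge cover problems have half-integral optimal solutions in which the edges of weight $1/2$ form vertex-disjoint odd cycles [26, Chapter 30]. Rounding on a cycle of length $h$ replaces $h/2$ by $(h-1)/2$ or $(h+1)/2$, respectively. This gives the upper bounds for all subgraphs.

Submatrices may also contain edges that have lost one end. In the matching problem, give each such edge a new private end. In the edge cover problem, such an edge is either dominated by a full edge or covers an otherwise isolated vertex, which contributes $1$ to both optima. In both cases we are reduced to a graph with no new cycles. □

A nonlinear form of the converse does survive, and it needs only the subgames of the covering game. It follows quickly from a deep theorem of Chudnovsky, Scott, Seymour and Spirkl [7]: for every $h$, the graphs with no induced odd cycle of length at least $h$ have chromatic number bounded by a function of their clique number.

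**Theorem 6** *There is a function $f$ such that, if every nonempty set of rows of $A$ satisfies $\tau<\frac43\tau^*$, then $\tau(A)\le f(\nu(A))$. No such function exists if $<$ is replaced by $\le$.*

**Proof:** Let $G$ be the graph on the rows in which disjoint rows are adjacent. Its clique number is $\nu(A)$.

Suppose that some stable set of $G$ has no common column, and take a minimal one, of size $h\ge3$. It has $\tau\ge2$. Any $h-1$ of its rows have a common column, so it has $\tau^*\le h/(h-1)\le3/2$. This contradicts the hypothesis.

Hence, for every set of rows, $\tau$ and $\tau^*$ are the chromatic and fractional chromatic numbers of the induced subgraph of $G$. An induced odd cycle of length at least $9$ would have $\tau=3$ and $\tau^*\le9/4$. So $G$ has none, and [7] applies.

For the last statement, take the edge cover game of $K_n$. Any $h\ge2$ rows have $\tau=\lceil h/2\rceil$ and $\tau^*=h/2$, while $\nu=1$. □

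We turn to geometry. Given a probability measure $\mu$ on the columns, an *$\varepsilon$-net* is a set of columns meeting every row with $\mu(E)\ge\varepsilon$. The vector $\mu/\varepsilon$ is a fractional cover of those rows. So Theorem 2 and Lemma 3 give the following.

**Corollary 1** *For every probability measure on its columns, $A$ has an $\varepsilon$-net of size $O(\varepsilon^{-1}\beta\sqrt d\log^2 2\beta)$. If $A$ is $\varphi$-sparse, it has one of size $O(\varepsilon^{-1}\varphi\sqrt d\log^2 2\varphi)$.*

When the rows are planar regions and the columns are points, sparsity follows from a bound on the complexity of unions of the regions. Thus such a bound controls the number of points needed to hit the regions.

**Corollary 2** *Fix $\theta>0$. Let $P$ be a finite set of points in the plane, let $0<\varepsilon\le1/2$, and put $g=\log^*(1/\varepsilon)$. There is a subset of $P$ of size $O(\varepsilon^{-1}g\log^2 2g)$ that meets every triangle with all angles at least $\theta$ containing at least $\varepsilon|P|$ points of $P$. The implied constant depends only on $\theta$.*

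**Proof:** Triangles have bounded VC-dimension. By [28], there is a subset $P'\subseteq P$ of size polynomial in $1/\varepsilon$ such that every triangle in question contains at least $\varepsilon|P'|/2$ points of $P'$. Let the rows of $A$ be the distinct intersections of these triangles with $P'$. By [25], their number $m$ is polynomial in $1/\varepsilon$.

Choose one triangle for each row. Enlarge and perturb the triangles slightly, so that they are in general position, have no point of $P'$ on their boundaries, have angles at least $\theta/2$, and define the same rows.

Aronov, de Berg, Ezra and Sharir [1] proved that the union of any $r$ such triangles has $O(r\log^*r)$ vertices. By the Clarkson–Shor bound [8], their arrangement then has $O(r\log^*r)$ vertices lying in the interior of at most two triangles. It therefore has $O(r\log^*r)$ faces covered by exactly two triangles. Each pair counted in the definition of sparsity has such a face to itself. Hence $A$ is $O(\log^*m)$-sparse, and $\log^*m=O(g)$. Apply Corollary 1 to the uniform measure on $P'$, with $\varepsilon/2$ in place of $\varepsilon$. □

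## 6 Conclusion

For unit profits and costs, and over all submatrices, the two games have nonempty cores under the same condition, namely that the matrix is balanced. For approximate cores only one implication remains. Packing controls covering with a loss that is quadratic up to logarithmic factors, while covering gives no bound on the packing gap.

Several questions are left open. Can the factor $\log^2 2\beta$ between Theorems 2 and 3 be closed? For fixed $\beta$ and arbitrary costs, is the covering gap $O(\log\log m)$, as Theorem 4 would allow? As $\beta$ tends to $1$, the worst value of $\alpha$ tends to a constant, which is finite by Theorem 2 and at least $2$ by Theorem 5. Is it equal to $2$? Finally, can $\beta(A)$ be approximated efficiently, so that nearly balanced matrices can be recognized?
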